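# Online Scaling of Long NFV Service Chains with Metric Delays and Bounded Rate Changes: Subpolynomial but Not Polylogarithmic

Claude

*Autonomous unpublished manuscript*

*Abstract*—A provider of service chains must repeatedly decide how many instances of each virtual network function (VNF) to run in each datacenter, and how to route flows through them. The competitive ratio given for this problem by Jia, Wu, Li, Le and Liu is a logarithm multiplied by ratios between prices. We study what can be guaranteed at arbitrary prices. Let $n$ be the number of VNF types times the number of datacenters, and let $L$ be the maximum chain length. Suppose that delays are metric up to a constant factor, and that the rate of each flow varies along its chain by at most a constant factor. We give a randomized online algorithm with competitive ratio $(\log n)^{O(1)}\exp(O(\sqrt{\log L\log\log n}))$ against an oblivious adversary. Once $L$ exceeds a fixed power of $\log n$, this exponent is optimal up to a constant factor for polynomial-time algorithms, even offline, unless NP has randomized quasi-polynomial-time algorithms. For unrestricted chain length we also prove an unconditional lower bound of $\exp(\Omega(\sqrt{\log n}))$ for randomized online algorithms with unlimited computation.

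## I. INTRODUCTION

Under network function virtualization (NFV), a flow is processed by an ordered list of software functions, its service chain. Instances of these functions are rented in geographically dispersed datacenters and shared among flows. The provider pays to launch and run instances, and pays for the bandwidth and delay of every route. Traffic changes over time, so the deployment must be revised without knowledge of the future.

Jia, Wu, Li, Le and Liu [1] formulated this problem and treated it by regularization followed by dependent rounding. For $M$ VNF types, $I$ datacenters and a parameter $\epsilon$, their ratio is
$$[\log(1+MI/\epsilon)+2]\,(2+\phi_1+\phi_2+\phi_3).$$
The quantities $\phi_1,\phi_2,\phi_3$ compare deployment, transfer and delay prices with running prices, and can be arbitrarily large. This leaves a basic question: is a logarithmic or polylogarithmic ratio possible at all prices, and if not, what is the right ratio?

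The difficulty lies in the chains. Placing each function separately, near the sources that need it, can lose a factor proportional to the chain length. To avoid that loss, the placements of different functions must be correlated. Different flows need correlations at different distance scales, and one deployment has to serve them all.

Write $n=MI$ and let $L$ bound the chain length. Let $\alpha$ be the coefficient of the relaxed triangle inequality in [1], and let $\Gamma$ bound the factor by which a flow's rate varies along its chain. We make three contributions.

*First*, we give a randomized online algorithm whose competitive ratio against an oblivious adversary is
$$\max\{\alpha,\Gamma\}\cdot(\log n)^{O(1)}\cdot\exp\big(O(\sqrt{\log L\,\log\log n})\big)$$
(Theorem 2). Its solution is always feasible. The ratio does not depend on prices, capacities, traffic volumes, the number of flows or the horizon. To our knowledge, no price-independent ratio of $n^{o(1)}$ was known for unrestricted chains, even offline with $\alpha=\Gamma=1$.

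*Second*, we match the exponent. For $\log^C n\le L\le n$, where $C$ is a constant, polynomial-time algorithms lose a factor $\exp(\Omega(\sqrt{\log L\log\log n}))$ unless NP has randomized quasi-polynomial-time algorithms (Theorem 3). This holds for one time slot and $\alpha=\Gamma=1$. Under that assumption, metric service chain placement with unchanged flow rates and unrestricted chains has approximation threshold $\exp(\Theta(\sqrt{\log n\log\log n}))$.

*Third*, we show that uncertainty alone rules out a polylogarithmic ratio. With unrestricted chains, every randomized online algorithm loses $\exp(\Omega(\sqrt{\log n}))$, whatever its running time (Theorem 4). For bounded $\alpha$ and $\Gamma$, the optimal competitive ratio is therefore $\exp((\log n)^{1/2+o(1)})$.

Sec. II reviews earlier work and Sec. III gives the model. Secs. IV and V develop the fractional algorithm and its rounding. Sec. VI presents the lower bounds, and Sec. VII concludes. The longer proofs are in the appendices.

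## II. RELATED WORK

Cohen *et al.* [2] approximate one-time VNF placement with setup and distance costs. Lukovszki and Schmid [3] study online admission of service chains, and Rost and Schmid [4] use randomized rounding to embed them. If all flows have the same chain, the static problem is close to multi-level facility location, which has a 3-approximation for any number of levels [5]. Theorem 3 shows how much changes when each flow has its own chain.

Regularization for competitive analysis was developed by Buchbinder, Chen and Naor [6]. Bhattacharya *et al.* [7] use entropic projections with constraint-dependent shifts to chase packing and covering constraints independently of the aspect ratio. Our fractional algorithm is a variant of these methods that also handles running and routing costs.

Our rounding uses random tree metrics [8] and top-down correlated rounding, as introduced for metric labeling by Kleinberg and Tardos [9]. We sample with exponential clocks [10], which have also been used for facility location in evolving metrics [11]. The new step is to turn one family of clocks into datacenter multipliers of small expectation that serve all flows at all scales.

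Our hardness reduction composes Label Cover with a gadget, in the tradition of Lund and Yannakakis [12]. Recursive tree gadgets were used by Halperin and Krauthgamer [13]. The obstruction behind our gadget is that a small tree cannot accommodate many branching patterns, as in the lower bound for universal trees [14].

Hoppenworth *et al.* [15] proved an unconditional $\exp(\Omega(\sqrt{\log n}))$ lower bound for online Directed Steiner Network, using a hidden polynomial and list recovery. Theorem 4 uses a variant of their construction and argument. In their setting, directed edges enforce consistency of labels. Here every hop is permitted and delays are ultrametric, so our gadget has to supply that enforcement.

## III. PROBLEM MODEL

### A. The NFV System

We use the model of [1], written in terms of routes. There are $M$ VNF types, $I$ datacenters and time slots $1,\dots,T$. We assume $n=MI\ge16$. An instance of type $m$ in datacenter $i$ has capacity $b_{m,i}>0$, deployment price $\delta_{m,i}>0$ and running price $c^{(t)}_{m,i}\ge0$. A unit of traffic entering or leaving datacenter $i$ costs $d_i^{in}\ge0$ or $d_i^{out}\ge0$.

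The delays $l$ between locations are known in advance. They are nonnegative, symmetric and zero on the diagonal, and for some $\alpha\ge1$ they satisfy
$$|l(a,b)-l(b,c)|\le\alpha\, l(a,c).\tag{1}$$

Each slot reveals its running prices and its flows. We omit the slot index on flows. Flow $k$ has a source $s_k$, a destination $z_k$, a delay weight $a_k\ge0$, and a chain $m_{k,1},\dots,m_{k,L_k}$ of distinct types, where $L_k\le L\le n$. Its rate is $F_{k,0}>0$ at the source and $F_{k,j}>0$ after the $j$th function. Let $\Gamma$ be the largest ratio $F_{k,j}/F_{k,j'}$. If all transfer prices are zero, we may take $\Gamma=1$ whatever the rates.

### B. Decision Variables

In slot $t$ the provider chooses nonnegative integer instance counts $q^{(t)}_{m,i}$, starting from $q^{(0)}=0$. It splits flow $k$ according to a distribution $P_k$ over *routes* $v\in[I]^{L_k}$. With $y_{k,j}(i)=P_k(v_j=i)$, the capacity constraints are
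$$\sum_{k,j:\,m_{k,j}=m}F_{k,j-1}\,y_{k,j}(i)\le b_{m,i}\,q^{(t)}_{m,i}.\tag{2}$$
Flow decomposition converts the arc variables of [1] into such distributions, with polynomial support.

### C. Cost Structure

For a nonnegative, possibly fractional, sequence $q$, the running and deployment cost is
$$\operatorname{inst}(q)=\sum_{t,m,i}\Big(c^{(t)}_{m,i}q^{(t)}_{m,i}+\delta_{m,i}\big(q^{(t)}_{m,i}-q^{(t-1)}_{m,i}\big)^+\Big).$$
This functional is subadditive, positively homogeneous and separable over the pairs $(m,i)$.

A *run* of a route is a maximal block $v_j=\dots=v_{j'}=i$. It incurs transfer cost $F_{k,j-1}d_i^{in}+F_{k,j'}d_i^{out}$, as in the expression used in the analysis of [1]. The *length* of a route is the total delay along $s_k,v_1,\dots,v_{L_k},z_k$. The route's cost $C_k(v)$ is $a_k$ times its length, plus the transfer costs of its runs.

### D. The Offline Cost Minimization Problem

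The objective is $\operatorname{inst}(q)+\sum_t\sum_k\mathbb E_{v\sim P_k}C_k(v)$, subject to (2). Its minimum is OPT. An algorithm is $\rho$-competitive if its expected cost on every fixed input is at most $\rho\cdot\mathrm{OPT}$. As in [1], [6], we ignore numerical precision and count the solution of an entropy-regularized linear program as a polynomial-time step.

## IV. A SCALE-FREE FRACTIONAL ALGORITHM VIA REGULARIZATION

**Relaxation.** We allow real counts and add the constraints
$$y_{k,j}(i)\le q^{(t)}_{m_{k,j},i},\tag{3}$$
which every feasible integer solution satisfies. Index the pairs $(m,i)$ by $e\in[n]$ and put $x_e=\delta_eq_e$, so that deployment prices become 1.

Let $g_t(x)$ be the least routing cost in slot $t$ subject to (2) and (3), or $+\infty$ if no routing exists. This function is convex, polyhedral, nonnegative and coordinatewise nonincreasing. Put $f_t(x)=c^t\cdot x+g_t(x)$, where $c^t$ is the vector of rescaled running prices.

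**Online Algorithm.** We start at the first slot with traffic, so that $\mathrm{OPT}\ge\min_e\delta_e$. The shift in the regularizer is itself a decision variable.

> **Algorithm 1: Fractional scaling**
>
> Set $x^0=0$, $\mu_0=\min_e\delta_e$ and $s^0=(\mu_0/n)\mathbf 1$. In slot $t$:
>
> 1. Writing $p=s^{t-1}+(\theta/n)\mathbf 1$, minimize over $x\ge0$ and $\theta\ge0$ the jointly convex function
> $$f_t(x)+\sum_e\Big(x_e\ln\frac{x_e}{p_e}-x_e+p_e\Big)+\theta.$$
> 2. Call the solution $(x^t,\theta_t,p^t)$. Output $x^t$ and an optimal routing for it.
> 3. Set $\mu_t=f_t(x^t)+\sum_ex^t_e\ln(x^t_e/p^t_e)$ and $s^t=x^t+(\mu_t/n)\mathbf 1$.

**Theorem 1.** *Algorithm 1 satisfies (2) and (3), and its cost is at most $(18+24\ln 2n)\,\mathrm{OPT}$.*

See Appendix A for the proof.

## V. AN ONLINE ROUNDING SCHEME WITH SHARED CLOCKS

### A. The Rounding Scheme

In this section $q$, $P_k$ and $y_{k,j}$ denote the output of Algorithm 1. They do not depend on our random choices. The scheme has four parts.

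*1) Lazy Integer Counts:* For a nonnegative sequence $z^t$ with $z^0=0$, write $\operatorname{up}(z)=\sum_t(z^t-z^{t-1})^+$. Put $\zeta^t=(3z^t-1)^+$ and $\langle z\rangle^0=0$. Let $\langle z\rangle^t$ be the integer in $[\lfloor\zeta^t\rfloor,\lceil\zeta^t\rceil]$ nearest to $\langle z\rangle^{t-1}$.

**Lemma 1.** *We have $\langle z\rangle^t\le3z^t$, and $\langle z\rangle^t\ge z^t$ whenever $z^t\ge1$. Moreover, $\operatorname{up}(\langle z\rangle)\le3\operatorname{up}(z)$.*

*Proof.* The first two claims follow from $\lceil\zeta^t\rceil\le3z^t$ and $\lfloor\zeta^t\rfloor>3z^t-2$. The count crosses from $h-1$ to $h$ only when $\zeta\ge h$, and crosses back only when $\zeta\le h-1$. Each upward crossing is thus matched by a separate upward traversal of $[h-1,h]$ by $\zeta$. ∎

*2) Datacenter Hierarchy:* Let $\bar l$ be the shortest-path closure of $l$. Applying (1) along a path gives $\bar l\le l\le\alpha\bar l$. By [8], we can efficiently sample an ultrametric $u$ on the datacenters with $u\ge\bar l$ and $\mathbb E\,u(i,i')\le O(\log n)\,\bar l(i,i')$. Zero distances are allowed. We sample $u$ once.

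Fix a flow $k$. Let $o$ be a datacenter nearest to $s_k$ under $\bar l$. Put $F=\min_jF_{k,j}$ and $w_i=d_i^{in}+d_i^{out}$. With $v_0=o$, define the surrogate cost
$$S_k(v)=a_k\sum_{j=1}^{L_k}u(v_{j-1},v_j)+F\sum_{\text{runs of }v}w_i,$$
where $i$ is the datacenter of the run.

**Lemma 2.** *For all routes $v$ and $v^*$, we have $\mathbb E_uS_k(v)\le O(\log n)\,C_k(v)$ and*
$$C_k(v)\le\max\{\alpha,\Gamma\}\big(2S_k(v)+3C_k(v^*)\big).$$

*Proof.* The transfer cost lies between the second term of $S_k$ and $\Gamma$ times that term. The first claim follows because $\bar l(o,v_1)\le2\bar l(s_k,v_1)$. For the second, the $\bar l$-length of $v$ is at most
$$2\sum_ju(v_{j-1},v_j)+2\bar l(s_k,o)+\bar l(s_k,z_k).$$
Both $\bar l(s_k,o)$ and $\bar l(s_k,z_k)$ are at most the length of $v^*$. ∎

Let $R_k=\mathbb E_{v\sim P_k}S_k(v)$, and let $\hat P_k$ be $P_k$ conditioned on $S_k(v)\le2R_k$. By Markov's inequality, its marginals satisfy $\hat y_{k,j}\le2y_{k,j}$. Its routes lie in
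$$B_k=\{i:\ a_ku(o,i)\le2R_k,\ Fw_i\le2R_k\}.$$
For distinct $i,i'\in B_k$, put $u_k(i,i')=\max\{a_ku(i,i'),Fw_i,Fw_{i'}\}$. This defines an ultrametric of diameter at most $2R_k$. Set
$$D=2+\big\lfloor\sqrt{\ln L/\ln\ln n}\big\rfloor,\qquad\tau=L^{1/(D-1)}.$$
For $0\le r<D$, let $\mathcal Q_r$ be the partition of $B_k$ into classes of the relation $u_k\le2R_k/\tau^r$. Let $\mathcal Q_D$ be the partition into singletons.

*3) Shared Clocks:* These partitions vary with the flow. We name their classes so that each datacenter meets only a few names.

The balls of $u$ form a laminar family. The *leader* of a minimal ball is an arbitrary member. Any other ball takes the leader of a largest proper sub-ball. Along the balls containing $i$, the leader changes only when the size at least doubles.

A singleton class $\{i\}$ gets a special name $i^\bullet$. A larger class of $\mathcal Q_r$ is named by the leader of the class of $a_ku\le2R_k/\tau^r$ that contains it. All members of such larger classes have $Fw_i\le2R_k/\tau^r$, so distinct classes of $\mathcal Q_r$ get distinct names. Over all flows and slots, the classes containing $i$ take their names from a fixed set $\mathcal N_i$ of size at most $2+\log_2I$.

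Once, at the start, draw independent rate-one exponential variables $\xi_{r,\nu}$ for all $r\in[D]$ and all names $\nu$. Put $\varepsilon=1/(2IDL^2)$ and $\kappa=\ln(1/\varepsilon)$, and define
$$W_i=\prod_{r=1}^D\ \sum_{\nu\in\mathcal N_i}\frac{\kappa}{\max\{\xi_{r,\nu},\varepsilon\}}.$$
Since $\mathbb E[1/\max\{\xi,\varepsilon\}]\le\kappa+2$, we have
$$\mathbb E[W_i\mid u]\le(\log n)^{O(D)}.\tag{4}$$

To choose $v_j$, descend from $B_k$ through $\mathcal Q_1,\dots,\mathcal Q_D$. At level $r$, take the subclass $Q$ of positive mass that minimizes $\xi_{r,\mathrm{name}(Q)}/\hat y_{k,j}(Q)$. The resulting route is *accepted* if $W_{v_j}\hat y_{k,j}(v_j)\ge1$ for every $j$.

**Lemma 3.** *Suppose flow $k$ follows its sampled route when that route is accepted, and arbitrary routes within $B_k$ otherwise. Given $u$, its expected surrogate cost is $O(\tau D)\,R_k$.*

*4) Reserve Instances:* Opening instances anew for each rejected route could cost an amount that grows with $T$. We instead keep a reserve that depends on the input only through $q$.

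**Lemma 4.** *Fix a type, whose index we omit, and a set $A$ of datacenters. Given a fixed sequence $z^t\in\mathbb R_+^A$ online, one can maintain random nonnegative integer counts $r^t$ with $\mathbb E\operatorname{inst}(r)\le O(\log n)\operatorname{inst}(z)$. In every outcome, for all $t$ and $F>0$,*
$$\sum_{i\in A}\min\{1,b_i/F\}\,z_i^t\ge5\quad\Longrightarrow\quad\sum_{i\in A}b_ir_i^t\ge F.$$

Lemmas 3 and 4 are proved in Appendices B and C.

Order the datacenters in two ways: once so that every ball of $u$ is an interval, and once by $w_i$. A *cell* is the intersection of a dyadic interval of the first order with one of the second. With $H=1+\lceil\log_2I\rceil$, each datacenter lies in at most $H^2$ cells. Each $B_k$ is a disjoint union of at most $4H^2$ cells.

### B. The Complete Online Algorithm

> **Algorithm 2: Integer scaling**
>
> Sample $u$ and the clocks. In each slot:
>
> 1. Run a step of Algorithm 1.
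> 2. Keep $\langle2W_iq_{m,i}\rangle$ main instances of type $m$ at $i$.
> 3. For every type $m$ and cell $A$, keep a separate reserve by Lemma 4, with $z_i=40H^2q_{m,i}$.
> 4. Sample a route for every flow. If it is accepted, send the flow along it through main instances.
> 5. Otherwise, for each $j$, choose a cell $A\subseteq B_k$ with $\hat y_{k,j}(A)\ge1/(4H^2)$. Independently for each $j$, split the flow over that cell's reserve of type $m_{k,j}$ in proportion to capacity.

**Theorem 2.** *(Final Competitive Ratio) Algorithm 2 runs in polynomial time and is always feasible. Against an oblivious adversary, its competitive ratio is at most*
$$\max\{\alpha,\Gamma\}\cdot(\log n)^{O(1)}\cdot\exp\big(O(\sqrt{\log L\,\log\log n})\big).$$

*Proof.* If an accepted route uses $(m,i)$ as its $j$th function, then $2W_iy_{k,j}(i)\ge1$. By (3), $2W_iq_{m,i}\ge1$, so Lemma 1 provides at least $2W_iq_{m,i}$ main instances. By (2), their load is at most $\sum F_{k,j-1}\cdot2W_iy_{k,j}(i)\le2W_ib_{m,i}q_{m,i}$.

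Suppose the reserve of $(m,A)$ receives total load $F>0$. Let $\bar y$ be the load-weighted average of the marginals $y_{k,j}$ assigned to it. Then $\bar y(A)\ge1/(8H^2)$. Constraints (2) and (3) give $\bar y(i)\le\min\{1,b_{m,i}/F\}\,q_{m,i}$. Lemma 4 therefore provides capacity $F$. This proves feasibility.

By Lemma 1 and (4), the main instances cost at most $(\log n)^{O(D)}\operatorname{inst}(q)$ in expectation. The reserves cost $O(H^4\log n)\operatorname{inst}(q)$. By Lemmas 2 and 3, the expected routing cost is $O(\max\{\alpha,\Gamma\}\,\tau D\log n)$ times the fractional routing cost. Finally,
$$\ln\tau\le\sqrt{\ln L\ln\ln n},\qquad D\ln\ln n\le2\ln\ln n+\sqrt{\ln L\ln\ln n}.$$
Theorem 1 now gives the ratio. All partitions, cells and clocks are polynomial in number. ∎

Offline, one linear program can replace Algorithm 1, giving an approximation algorithm with the same guarantee.

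## VI. LOWER BOUNDS

Call an instance *plain* if its delays are ultrametric, all rates equal 1, running and transfer prices are zero, and one VNF instance can serve all flows of a slot. Plain instances have $\alpha=\Gamma=1$. The notation below is independent of Secs. IV and V.

### A. Service Chains That Test Labels

A *label system* has variables, a label set $\Sigma$, a value set $Z$, and constraints $(v,v',\pi,\pi')$. Here $v\ne v'$ are variables and $\pi,\pi'$ are partial maps from $\Sigma$ to $Z$. Labels $\sigma,\sigma'$ *satisfy* the constraint if $\pi(\sigma)$ and $\pi'(\sigma')$ are defined and equal. Variables have positive weights $\operatorname{wt}(v)$ that sum to 2. Let $S$ bound the numbers of variables, labels, values and constraints.

*1) Parameters:* Take integers $p\ge23$ and $D\ge D_0$, where $D_0$ is a large constant. Put $N=2^p$ and $X=\mathbb Z_N^D$. Elements of $X$ are called *positions*.

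Let $H_r$ be the subgroup of $\mathbb Z_N$ of order $2^r$. A *profile* $\mathbf r\in\{0,\dots,p\}^D$ defines the subgroup $H_{\mathbf r}=\prod_eH_{r_e}$ of $X$. Fix a set $\mathcal R$ of at least $(p+1)^D/(pD+1)$ profiles with the same coordinate sum. Their subgroups have a common order $h$. Set
$$G=\Big\lfloor\tfrac1{80}\sqrt{|\mathcal R|/6^D}\Big\rfloor,\qquad\ell=G|X|,$$
$$w=\lceil50D^2\ln(100D|X|)\rceil,\qquad\tau=10DGw.$$

*2) Datacenters and Types:* The datacenters are the pairs $(x,\sigma)\in X\times\Sigma$, read as strings of length $D+1$. If two strings first differ in coordinate $e$, their delay is $\tau^{-e}$. All flows start and end at one fixed datacenter.

Put $B=\lceil\log_2(200\tau I)\rceil$. Each variable $v$ has $\tau^{D+2}B$ VNF types, called its *copies*. Each has deployment price $\operatorname{wt}(v)/(\tau^{D+2}B|X|)$ everywhere. There are also *guard* types. A guard has deployment price $1/n$ on its *allowed set* of datacenters, and $G$ elsewhere.

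*3) Tests:* A *test* of the constraint $(v,v',\pi,\pi')$ is the following random chain.

- Choose $\mathbf r\in\mathcal R$ uniformly. Choose $\omega:Z\to H_{\mathbf r}$ with uniform, pairwise independent values. For this, use a random affine map over a binary field of size between $\max\{|Z|,|X|\}$ and twice that number, followed by a fixed balanced map onto $H_{\mathbf r}$.
- Take the complete $\tau$-ary tree of depth $D+1$. Its leaves, from left to right, are the *stages*. Give each node of depth $1,\dots,D$ an independent uniform offset in $\mathbb Z_N$. The offsets above a stage form a position $o\in X$.
- A stage consists of $\tau$ *visits* to $v$, followed by $\tau$ visits to $v'$. A visit to $v$ is a guard with allowed set $\{(o+\omega(\pi(\sigma)),\sigma):\sigma\in\operatorname{dom}\pi\}$, followed by $B$ copies of $v$. Visits to $v'$ are defined in the same way with $\pi'$.
- The copies of each of the two variables are used once each, in uniformly random order.

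We create in advance a separate guard for every choice of constraint, $\mathbf r$, $\omega$, $o$ and visit. Every chain then consists of distinct types. We have $\log G=\Theta(D\log p)$ and $\log\tau=O(D\log p)$, so
$$\log n=O(\log S+pD+D^2\log p),\qquad\log(\text{chain length})=O(D^2\log p+\log\log I).\tag{5}$$

**Lemma 5.** *Suppose all flows are tests of constraints satisfied by one labeling, and their delay weights sum to 1. Then $\mathrm{OPT}\le D+6$.*

*Proof.* If $v$ has label $\sigma_v$, deploy all its copies throughout $X\times\{\sigma_v\}$. Deploy all guards throughout their allowed sets. This costs at most 3.

In a test, let $z=\pi(\sigma_v)=\pi'(\sigma_{v'})$. Serve each stage at position $o+\omega(z)$, first with label $\sigma_v$ and then with label $\sigma_{v'}$. For each $e\le D+1$, at most $\tau^e$ pairs of consecutive stages have ancestors that first differ at depth $e$. Each such hop has delay at most $\tau^{-e}$. Hops inside stages add at most 1 in total, as do the two end hops. The route thus has length at most $D+3$. ∎

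For the converse, fix a set $\mathcal O$ of open (copy, datacenter) pairs. Let $S_v$ be the set of datacenters where at least half the copies of $v$ are open. If $\mathcal O$ costs less than $G/100$, then
$$\sum_v\operatorname{wt}(v)|S_v|\le\ell/50.\tag{6}$$
A route is *legal* if it uses copies only where they are open, and guards only on their allowed sets. A constraint is *exposed* if $|S_v|,|S_{v'}|\le\ell$ and it is not satisfied by any label occurring in $S_v$ together with any label occurring in $S_{v'}$.

**Lemma 6.** *In a test of an exposed constraint, with probability at least $1/2$ every legal route has length at least $G$.*

A deployment could try to pass a test without consistent labels, by opening many labels on a thin set of positions suited to the profile. The proof, in Appendix D, shows that a thin set suits only a small fraction of the profiles.

### B. Polynomial-Time Algorithms

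**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $L(n)$ be integer-valued and computable in time polynomial in $n$, with $\log^Cn\le L(n)\le n$ for large $n$. Unless every problem in NP has a bounded-error randomized quasi-polynomial-time algorithm, no randomized polynomial-time algorithm has expected approximation ratio*
$$\exp\big(c\sqrt{\log L(n)\,\log\log n}\big)$$
*on plain single-slot instances with $MI=n$ and chains of length at most $L(n)$.*

### C. Online Algorithms with Unlimited Computation

**Theorem 4.** *There is a constant $c>0$ such that, for every large $n$, every randomized online algorithm has competitive ratio at least $\exp(c\sqrt{\log n})$ on plain instances with $MI\le n$ and unrestricted chain length. This holds against an oblivious adversary, with all prices and all possible chains announced in advance.*

Theorems 3 and 4 are proved in Appendices E and F.

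## VII. CONCLUDING REMARKS

For bounded $\alpha$ and $\Gamma$ and arbitrary prices, service chain scaling admits a subpolynomial competitive ratio but no polylogarithmic one. The lower bounds are asymptotic and use long chains. For chains of bounded length, Theorem 2 gives a polylogarithmic ratio.

Two gaps remain. For online algorithms with unlimited computation, our exponents differ by a factor of $\sqrt{\log\log n}$. We also do not know whether the linear dependence on $\Gamma$ is necessary when transfer prices are positive.

## APPENDIX A: PROOF OF THEOREM 1

*Optimality conditions.* Fix a slot and omit its index. By induction, $s^{t-1}>0$. The objective is lower semicontinuous and coercive, so a minimizer exists. It has $x>0$, because $x\ln x$ has slope $-\infty$ at zero and $g$ is nonincreasing.

Put $\lambda_e=c_e+\ln(x_e/p_e)$. Optimality in $x$ gives $-\lambda\in\partial g(x)$. Hence $\lambda\ge0$, $\mu=g(x)+\lambda\cdot x\ge0$, and
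$$g(x^*)\ge\mu-\lambda\cdot x^*\quad\text{for all }x^*.\tag{7}$$
Optimality in $\theta$ gives $\sum_ex_e/p_e\le2n$, with equality if $\theta>0$. Using $p_e\ge\theta/n$ and $x_e-p_e\le x_e\ln(x_e/p_e)$, we obtain
$$\theta\le\sum_e(x_e-p_e)^+\le\lambda\cdot x\le\mu.$$

*The algorithm's cost.* The deployment cost in slot $t$ is at most $\sum_e(x^t_e-p^t_e)^++\mu_{t-1}+\theta_t$. Also,
$$f_t(x^t)\le\mu_t+\|p^t\|_1-\|x^t\|_1=\mu_t+\mu_{t-1}+\theta_t+\|x^{t-1}\|_1-\|x^t\|_1.$$
Summing, the total cost is at most $6\sum_{t\ge0}\mu_t$.

*Potential.* Let $h(r)=\min\{2n^2,1/r\}$ for $0\le r\le2$, and $h(r)=0$ for $r>2$. Put $\varphi(r)=\int_r^\infty h$, so that $\varphi(0)=1+2\ln2n$. For the offline state $x^*$, define
$$\Phi(s,x^*)=\sum_{e:\,x_e^*>0}x_e^*\,\varphi(s_e/x_e^*).$$
Its derivative in $x_e^*$ is $\varphi(r)+rh(r)\in[0,\varphi(0)]$, where $r=s_e/x_e^*$. An offline move therefore raises $\Phi$ by at most $\varphi(0)$ times its deployment cost.

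Now hold $x^*$ at its new value. We claim that
$$\Phi(s^t,x^*)-\Phi(s^{t-1},x^*)\le f_t(x^*)-\mu_t/2.\tag{8}$$
Let $\Delta_e$ be the change in term $e$, which is zero if $x_e^*=0$. Since $s^{t-1}\le p$, $s^t\ge x$ and $h(r)\le1/r$,
$$\Delta_e\le x_e^*\big(\varphi(x_e/x_e^*)-\varphi(p_e/x_e^*)\big)\le x_e^*(c_e-\lambda_e)^+\le c_ex_e^*.\tag{9}$$

Suppose first that $s_e^t\le x_e^*/n$ for some $e$. Then $h\ge n$ on $[x_e/x_e^*,s_e^t/x_e^*]$, so the final increase of $\mu/n$ lowers that term by a further $\mu$. With (9), this proves (8).

Otherwise $s_e^t>x_e^*/n$ for all $e$. We show that $\Delta_e\le(c_e-\lambda_e)x_e^*+\lambda_ex_e/2$. This follows from (9) if $x_e\le p_e$ or $x_e\ge2x_e^*$. Assume instead that $p_e<x_e<2x_e^*$.

- If $p_e\ge x_e^*/(2n^2)$, then $h(r)=1/r$ on $[p_e/x_e^*,x_e/x_e^*]$, so $\Delta_e\le-x_e^*\ln(x_e/p_e)$.
- If $p_e<x_e^*/(2n^2)$, the argument of $\varphi$ crosses $[1/(2n^2),1/n]$, so $\Delta_e\le-x_e^*\ln2n\le-x_e^*\ln(x_e/p_e)$.

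In both cases $\Delta_e\le(c_e-\lambda_e)x_e^*$. Summing over $e$ and using (7) and $\lambda\cdot x\le\mu$ proves (8).

The potential starts at zero and is nonnegative. Hence $\sum_{t\ge1}\mu_t\le2\varphi(0)\,\mathrm{OPT}$. Together with $\mu_0\le\mathrm{OPT}$, this proves the theorem. ∎

## APPENDIX B: PROOF OF LEMMA 3

Write $R=R_k$ and $U(v)=\sum_{j=1}^{L_k-1}u_k(v_j,v_{j+1})$. Every route in $B_k$ satisfies
$$U(v)\le2S_k(v),\qquad S_k(v)\le4R+2U(v)\le4LR.\tag{10}$$
We may therefore assume $R>0$.

*Rejection.* Fix $j$ and a level $r$, and condition on the earlier levels. Let $\pi$ be the conditional distribution that $\hat y_{k,j}$ gives to the subclasses of the current class. Their clocks are independent. So the chosen subclass $Q$ has law $\pi$, and $\xi_{r,\mathrm{name}(Q)}/\pi(Q)$ is a rate-one exponential variable.

Except with probability $e^{-\kappa}+I\varepsilon\le2I\varepsilon$, this variable is at most $\kappa$ and $\pi(Q)\ge\varepsilon$. In that case the $r$th factor of $W_{v_j}$ is at least $1/\pi(Q)$. If this holds at all levels, the product telescopes to $W_{v_j}\ge1/\hat y_{k,j}(v_j)$. The rejection probability is thus at most $2I\varepsilon DL=1/L$. By (10), rejection contributes at most $4R$ to the expectation.

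*Separation.* Suppose distributions $\pi,\pi'$ are sampled with the same clocks. An element $c$ of their common support is chosen by both with probability
$$\frac1{\sum_{c'}\max\{\pi_{c'}/\pi_c,\ \pi'_{c'}/\pi'_c\}}\ge\frac{\min\{\pi_c,\pi'_c\}}{\sum_{c'}\max\{\pi_{c'},\pi'_{c'}\}}.$$
Summing over $c$ shows that the two choices differ with probability at most $\|\pi-\pi'\|_1$.

Let $y=\hat y_{k,j}$ and $y'=\hat y_{k,j+1}$. Both descents reach a class $Q\in\mathcal Q_{r-1}$ with probability at most $\min\{y(Q),y'(Q)\}$. When this is positive,
$$y(Q)\,\big\|y(\cdot\mid Q)-y'(\cdot\mid Q)\big\|_1\le2\sum_{Q'}|y(Q')-y'(Q')|,$$
where the norm and the sum range over the subclasses $Q'\in\mathcal Q_r$ of $Q$. For $r<D$, the descents therefore first separate at level $r$ with probability at most
$$2\sum_{Q'\in\mathcal Q_r}|y(Q')-y'(Q')|\le4\,\hat P_k\big(u_k(v_j,v_{j+1})>2R/\tau^r\big)\le\frac{2\tau^r}{R}\,\mathbb E_{\hat P_k}u_k(v_j,v_{j+1}).$$

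A first separation at level $r$ gives distance at most $2R/\tau^{r-1}$. For $r=D$ this is $2R/L$. The sampled route thus satisfies
$$\mathbb E\,U\le4\tau D\,\mathbb E_{\hat P_k}U+2R\le16\tau DR+2R.$$
Applying (10) finishes the proof. ∎

## APPENDIX C: PROOF OF LEMMA 4

Order $A$ by nondecreasing deployment price. Put $p_i=\langle I\min\{z_i,1\}\rangle/(3I)$. By Lemma 1, $p_i\le z_i$ and $\operatorname{up}(p_i)\le\operatorname{up}(z_i)$. Also $p_i\ge z_i/3$ when $1/I\le z_i\le1$.

Draw independent uniform $U_i\in[0,1)$ once. Put $\gamma=2+6\ln I$ and $\eta_i=\lfloor\gamma p_i+U_i\rfloor$. Then $\mathbb E\eta_i=\gamma p_i$ and $\mathbb E\operatorname{up}(\eta_i)=\gamma\operatorname{up}(p_i)$.

Write $\lambda_i(F)=\min\{1,b_i/F\}$. Datacenter $i$ is *in alarm* if $p_i>0$ and some $F>0$ satisfies
$$\sum_{j\ge i}\lambda_j(F)p_j\ge1\qquad\text{and}\qquad\sum_{j\ge i}b_j\eta_j<F.$$
Only the largest $F$ satisfying the first inequality matters, and it is found by sorting the capacities. Let $r_i=\langle z_i\rangle+\eta_i$, plus $I$ if $i$ is in alarm.

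*Capacity.* Suppose $\sum_i\lambda_i(F)z_i\ge5$. If the terms with $z_i\ge1$ contribute at least 1, the counts $\langle z_i\rangle$ provide capacity $F$. Otherwise the set
$$J=\{i:\ z_i<1,\ \lambda_i(F)z_i\ge1/I\}$$
contributes at least 3, so $\sum_{j\in J}\lambda_j(F)p_j\ge1$. Let $i$ be the first element of $J$. If it is not in alarm, the counts $\eta_j$ provide capacity $F$. If it is in alarm, its extra instances provide $Ib_i\ge I\lambda_i(F)F\ge F$.

*Cost.* For the largest $F$ above, put $Y=\sum_{j\ge i}\lambda_j(F)\eta_j$. This is a nonnegative constant plus a sum of independent $[0,1]$-valued variables, and $\mathbb EY\ge\gamma$. An alarm implies $Y<1$. Its probability is therefore at most $e\,\mathbb Ee^{-Y}\le e^{1-\gamma/2}=I^{-3}$.

A positive $p_i$ is at least $1/(3I)$. The expected number of alarm instances at $i$ is thus at most $3p_i$.

An alarm at $i$ can begin only in a slot where some $p_j$ with $j\ge i$ changes. These changes are deterministic and have size at least $1/(3I)$. Charge the expected deployment cost, at most $I^{-2}\delta_i\le I^{-2}\delta_j$, to such a change. Each change is charged at most $\delta_j/I\le3\delta_j|\Delta p_j|$. The total charge is at most $6\sum_j\delta_j\operatorname{up}(p_j)$. Adding the three parts of $r$ proves the lemma. ∎

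## APPENDIX D: PROOF OF LEMMA 6

For $a:\mathbb Z_N\to\mathbb R_+$, let $T_ra=\mathbb E_o\max_{c\in o+H_r}a(c)$, with $o$ uniform in $\mathbb Z_N$. Given $Y\subseteq X$ and a profile $\mathbf r$, define $V_{\mathbf r}$ on prefixes of positions. For a full position, $V_{\mathbf r}(x)=\mathbf 1_Y(x)$. For a prefix $\xi$ of length $e-1$,
$$V_{\mathbf r}(\xi)=T_{r_e}\big(c\mapsto V_{\mathbf r}(\xi c)\big).$$
We first prove a tensorized inequality of Hardy type.

**Lemma 7.** *Summing over all profiles, $\sum_{\mathbf r}V_{\mathbf r}(\emptyset)^2/|H_{\mathbf r}|\le6^D|Y|/|X|$.*

*Proof.* Given $a$, form $A_r$ by choosing a maximizer of $a$ in each coset of $H_r$. Then $|A_r|=N2^{-r}$. The unit vectors $f_r=\mathbf 1_{A_r}/\sqrt{|A_r|}$ satisfy $0\le\langle f_r,f_{r'}\rangle\le2^{-|r-r'|/2}$. Their Gram matrix has row sums below 6, so $\sum_r\langle a,f_r\rangle^2\le6\|a\|_2^2$. Since $\langle a,f_r\rangle=\sqrt{|A_r|}\,T_ra$,
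$$\sum_{r=0}^p2^{-r}(T_ra)^2\le6\,\mathbb E_c\,a(c)^2.$$
On prefixes of length $e$, $V_{\mathbf r}$ does not depend on $r_1,\dots,r_e$. Apply the inequality successively to $r_1,\dots,r_D$. ∎

*Heavy positions.* Let $U(x)=\{\pi(\sigma):(x,\sigma)\in S_v,\ \sigma\in\operatorname{dom}\pi\}$, and define $U'(x)$ likewise from $\pi'$ and $S_{v'}$. Since the constraint is exposed, $U(x)$ and $U'(x)$ are disjoint, and each has average size at most $G$.

Call $x$ *heavy* if $|U'(x)|>h/(100G)$, and let $Y$ be the set of heavy positions. Then $|Y|/|X|\le100G^2/h$. Lemma 7 gives
$$\sum_{\mathbf r\in\mathcal R}V_{\mathbf r}(\emptyset)^2\le100G^26^D\le|\mathcal R|/64.$$
So $V_{\mathbf r}(\emptyset)\le1/4$ with probability at least $3/4$. From now on write $V=V_{\mathbf r}$.

*Sweeps.* For $e\le D$, divide each family of siblings at depth $e$ into groups of $w$ consecutive nodes. The stages below one group form a *sweep of level $e$*. A sweep of level $D+1$ is a single stage.

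A sweep of level $e\le D$, with offsets $o_1,\dots,o_w$, is *biased* if some prefix $\xi$ of length $e-1$ has
$$\frac1w\sum_{i=1}^w\max_{c\in o_i+H_{r_e}}V(\xi c)>V(\xi)+\frac1{10D}.$$
By Hoeffding's inequality, this has probability at most $|X|e^{-w/(50D^2)}\le1/(100D)$.

*Lucky stages.* A stage with offset vector $o$ is *lucky* if one of the following occurs.

1. It lies in a biased sweep. This has probability at most $1/100$.
2. In one of its visits, all $B$ copies are open at a common datacenter outside the corresponding set $S_v$ or $S_{v'}$. This has probability at most $2\tau I2^{-B}\le1/100$.
3. There are $x\notin Y$, $z\in U(x)$ and $z'\in U'(x)$ with $o+\omega(z)=o+\omega(z')=x$. Since $z\ne z'$, each such triple has probability $1/(h|X|)$. There are at most $G|X|\cdot h/(100G)$ triples, so this has probability at most $1/100$.

By Markov's inequality, with probability at least $0.85$ at most a fifth of the stages are lucky. With probability at least $0.6$ we also have $V(\emptyset)\le1/4$. Fix such a test, and suppose it has a legal route of length less than $G$.

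*Good stages.* A sweep of level $e$ is *broken* if the part of the route inside it has length at least $\tau^{-(e-1)}$. In an unbroken sweep, the first $e-1$ coordinates of the route are constant. Level $e$ has at least $\tau^e/w$ sweeps, all of equal size. The broken fraction is therefore at most $Gw/\tau=1/(10D)$.

Call a stage *good* if it is not lucky and lies in no broken sweep. The good fraction is at least $1-\frac15-\frac{D+1}{10D}\ge\frac35$.

During a good stage the position $x$ is constant, and the route changes datacenter fewer than $\tau$ times. Some visit to $v$ therefore takes place at a single datacenter. That datacenter is allowed by the guard, and it lies in $S_v$ because event 2 fails. Hence $x=o+\omega(z)$ for some $z\in U(x)$. Likewise $x=o+\omega(z')$ for some $z'\in U'(x)$. Since event 3 fails,
$$x\in Y\cap(o+H_{\mathbf r}).\tag{11}$$

*Induction.* Consider a sweep of level $e$ that contains a good stage, and let $\xi$ be the route's constant prefix of length $e-1$ in it. We claim that its good fraction is at most $V(\xi)+(D+1-e)/(10D)$.

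For $e=D+1$ this follows from (11). For $e\le D$, consider one of the sweep's $w$ nodes, with offset $o_i$. The stages below it are partitioned into sweeps of level $e+1$. By (11), each of these that contains a good stage has prefix $\xi c$ with $c\in o_i+H_{r_e}$. By induction, the good fraction below the node is at most
$$\max_{c\in o_i+H_{r_e}}V(\xi c)+\frac{D-e}{10D}.$$
The sweep contains a good stage, so it is not biased. Averaging over its nodes proves the claim.

At $e=1$, the claim bounds the overall good fraction by $\frac14+\frac1{10}<\frac35$, a contradiction. ∎

## APPENDIX E: PROOF OF THEOREM 3

We use the PCP theorem [16] and parallel repetition [17] in the following form. Given a 3SAT formula of size $\nu$ and $\varepsilon\in(0,1/2)$, one can construct a label system in time $\nu^{O(\log(1/\varepsilon))}$. If the formula is satisfiable, one labeling satisfies all constraints. Otherwise every labeling satisfies at most an $\varepsilon$ fraction. Delete isolated variables, and let $\operatorname{wt}(v)$ be the fraction of constraints containing $v$.

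*Parameters.* For large $\nu$, set
$$p=\lceil\log_2\nu\rceil,\qquad n=2^{p^5},\qquad D=\Big\lfloor c_0\sqrt{\log L(n)/\log p}\Big\rfloor,\qquad\varepsilon=\frac1{50\ell^2}.$$
Choose $c_0$ small and then $C$ large, so that $D\ge D_0$. We have $\log(1/\varepsilon)=O(pD)$ and $\log S=O(p^2D)=O(p^{4.5})$. Pad $\Sigma$ to a power of two. By (5), the construction has $MI\le n$ and chain length at most $L(n)$. Add unused types until $MI=n$.

The slot contains $100n$ independent flows. Each is a test of a uniformly random constraint and has delay weight $1/(100n)$. The construction takes time polynomial in $n$, which is quasi-polynomial in $\nu$.

*The gap.* If the formula is satisfiable, Lemma 5 gives $\mathrm{OPT}\le D+6$.

Suppose it is not, and fix a set $\mathcal O$ of cost less than $G/100$. By (6), at most $1/50$ of the constraints contain a variable with $|S_v|>\ell$. Give each other variable a uniformly random label occurring in $S_v$, if there is one. Every remaining constraint that is not exposed is then satisfied with probability at least $\ell^{-2}$. Such constraints form at most an $\varepsilon\ell^2=1/50$ fraction. At least $0.96$ of the constraints are therefore exposed.

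By Lemma 6, each flow independently has probability at least $0.48$ of having no legal route shorter than $G$. By Hoeffding's inequality, at least a quarter of the flows have this property, except with probability $e^{-10n}$. A union bound extends this to all of the at most $2^n$ sets $\mathcal O$.

A solution of cost less than $G/100$ uses guards only on their allowed sets. It would then pay at least $G/4$ in delay, which is impossible. So $\mathrm{OPT}\ge G/100$ with probability $1-o(1)$.

By Markov's inequality, an algorithm with expected ratio at most $G/(400(D+6))$ distinguishes the two cases with bounded error. The logarithm of this ratio is $\Omega(D\log p)=\Omega(\sqrt{\log L(n)\log\log n})$. ∎

## APPENDIX F: PROOF OF THEOREM 4

We adapt the hidden-polynomial argument of [15]. A full proof is needed because a scaling algorithm may leave constraints unsatisfied and pay delay instead.

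*The label system.* Take $p=23$ and $d=\lceil\log_2\ell\rceil$, and put $R=\binom{2d}{d}\ge\ell$. Let $\mathbb F$ be a field whose size $Q$ lies between $10^4d\ell^3$ and twice that number. Let $Z=\mathbb F$, and let $\Sigma$ consist of the univariate polynomials over $\mathbb F$ of degree at most $d$.

The variables are the points of $\mathbb F^{2d}$ and the lines with a direction $\mathbf 1_A$, where $A$ is a $d$-subset of $[2d]$. Parametrize each such line $\Lambda$ as $a_\Lambda+\theta\mathbf 1_A$. Points have weight $Q^{-2d}$ and lines have weight $1/(RQ^{2d-1})$.

For each $A$, each point $a=a_\Lambda+\theta\mathbf 1_A$ and each $\gamma\in\mathbb F$, there is a constraint $(A,a,\gamma)$ between $a$ and $\Lambda$. The point's map is the identity on constant polynomials. The line's map is $\sigma\mapsto\sigma(\theta)$, defined on polynomials whose coefficient of degree $d$ is $\gamma$.

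Both $d$ and $\log Q$ are $O(D)$. Thus $\log S=O(D^2)$, and (5) gives $\log(MI)=O(D^2)$. We can therefore choose $D=\Theta(\sqrt{\log n})$ with $MI\le n$.

*The input.* There is one round for each $A$, in a fixed order, and each round has $100n$ slots. At the start of round $A$, draw $\gamma_A\in\mathbb F$ uniformly. In each slot of the round, draw a uniform point $a$ and present one test of $(A,a,\gamma_A)$, with delay weight $1/T$.

Consider $P(x)=\sum_A\gamma_A\prod_{i\in A}x_i$. Its restriction to a line of direction $\mathbf 1_A$ has coefficient $\gamma_A$ in degree $d$. The values and restrictions of $P$ thus satisfy every presented constraint. By Lemma 5, $\mathrm{OPT}\le D+6$ on every input.

*Most presented constraints are exposed.* Fix a deterministic online algorithm. Let $\mathcal O^t$ contain every (copy, datacenter) pair that it has ever opened by slot $t$, counting only slots at whose end its cumulative cost is below $G/100$. The associated sets $S_v^t$ grow with $t$, depend only on the first $t$ slots, and always satisfy (6).

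Choose a slot $t$ uniformly. Let $A$ be its round, $a$ its point, $\Lambda$ its line, and $t_0$ the last slot before the round (zero for the first round). The point $a$ is independent of $\gamma_A$ and of the earlier slots. In the following estimates we may therefore replace it by a uniform point independent of the whole execution.

By (6), the probability that $|S_a^{t-1}|>\ell$ or $|S_\Lambda^{t-1}|>\ell$ is at most $0.02$. The set $S_a$ changes in at most $|S_a^T|$ rounds. Hence $S_a^{t-1}\ne S_a^{t_0}$ has probability at most $\ell/(50R)\le0.02$.

For the line $\Lambda$, let $\mathcal G$ consist of the pairs $(\theta,z)$ such that the point $a'=a_\Lambda+\theta\mathbf 1_A$ has $|S_{a'}^{t_0}|\le\ell$ and the constant label $z$ occurs in $S_{a'}^{t_0}$. Then $|\mathcal G|\le\ell Q$. Call a polynomial in $\Sigma$ *popular* if its graph contains at least $Q/(50\ell)$ pairs of $\mathcal G$.

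Two distinct graphs share at most $d$ pairs. If there were $100\ell^2$ popular polynomials, they would cover at least $2\ell Q-5000d\ell^4>\ell Q$ pairs of $\mathcal G$. So there are fewer than $100\ell^2$. They are determined before $\gamma_A$ is drawn. The probability that one of them has coefficient $\gamma_A$ in degree $d$ is therefore at most $100\ell^2/Q\le0.01$.

Suppose none does, and that $|S_\Lambda^{t-1}|\le\ell$. The labels in $S_\Lambda^{t-1}$ with coefficient $\gamma_A$ then meet $\mathcal G$ at no more than $Q/50$ values of $\theta$ in total. Given $\Lambda$, the point $a$ corresponds to one of these values with probability at most $0.02$.

Outside these four events, the presented constraint is exposed for $\mathcal O^{t-1}$. This has probability at least $0.93$.

*The cost.* Call slot $t$ *hard* if its test has no route shorter than $G$ that is legal for $\mathcal O^{t-1}$. By Lemma 6, the expected fraction of hard slots is at least $0.46$.

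Suppose the algorithm's total cost is below $G/100$. It then never opens a guard outside its allowed set. The set $\mathcal O^t$ changes in at most $n\le T/100$ slots. Every other hard slot costs at least $G/T$, so there are fewer than $T/100$ of those. The hard fraction is then at most $0.02$.

It follows that the cost is at least $G/100$ with probability at least $0.44$. Averaging over the random choices of a randomized algorithm, some fixed input gives it expected cost at least $G/250$. Its competitive ratio is at least
$$\frac{G}{250(D+6)}=2^{\Omega(D)}=\exp\big(\Omega(\sqrt{\log n})\big).\qquad∎$$
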